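# Tensor Factor Analysis with Infinite-Variance Errors under Unknown Mode-wise Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Tucker factor model when the idiosyncratic tensor is a mode-wise mixture of heavy-tailed innovations. The mixing matrices are unknown and well conditioned, and may be dense, so one large innovation can reach every cell of its period. We show that the mixing can be learned from the fibres of the data, at no cost in the leading rate.

For strong bounded factors, incoherent loadings, and independent symmetric innovations with power tails of index $\alpha\in(0,2)$, a polynomial-time estimator recovers the ranks. It attains the sub-Gaussian least squares rate for the common component, and the minimax rate for the loadings up to a second-order term. The number of fibres in each mode must exceed a power of that mode's dimension; the power is 2 for $\alpha\le1$ and diverges as $\alpha\to2$. For $\alpha\le1$ and tensors of order at least three with comparable dimensions, polylogarithmically many periods suffice. In that regime, no estimator is consistent if the mixing is unstructured.

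A second, computationally inefficient, estimator replaces the tail condition with a quantile bound and independent signs. For strong factors it is consistent once the number of periods dominates the largest mode dimension by a logarithmic factor.

**Keywords:** Tensor data; Factor model; Infinite variance; Cross-sectional dependence; Independent components.

## 1. Introduction

We consider the model

$$
\mathcal X_t=\mathcal F_t\times_{k=1}^K A_k+\mathcal E_t=\mathcal S_t+\mathcal E_t,\qquad \mathcal E_t=\mathcal Z_t\times_{k=1}^K\Omega_k,\qquad 1\le t\le T. \tag{1.1}
$$

Here $\mathcal X_t$ is a $p_1\times\dots\times p_K$ tensor with $p=p_1\cdots p_K$ cells, $A_k$ is a $p_k\times r_k$ loading matrix, and $\mathcal F_t$ is the core tensor. The unknown $p_k\times p_k$ matrices $\Omega_k$ turn the innovations $\mathcal Z_t$ into cross-sectionally dependent errors.

Factor models for matrices and tensors were developed by Wang et al. (2019), Chen et al. (2022) and Chen and Lam (2024), among others, under at least four moments. Barigozzi, He, Li and Trapani (2023; BHLT below) ask how far this can be relaxed without restricting the shape of the distribution. For independent sub-Gaussian errors, they obtain the squared-error rate $1/L$ for least squares, where

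$$
L=\min\{p,Tp_{-1},\dots,Tp_{-K}\},\qquad p_{-k}=p/p_k .
$$

With only $2+\epsilon$ moments, they obtain $1/\min_kp_{-k}$ for an estimator that applies the Huber loss to the norm of each residual tensor. Their theory assumes independent cells, while their simulations use separable dependence.

Other robust methods follow one of two routes. Some neutralise the scale of whole periods, which needs no moments if the data are elliptical (He et al., 2022; Cen et al., 2026). Others truncate cells: Barigozzi et al. (2026) allow dependence but need more than two moments. Auddy and Yuan (2022) treat spiked tensors with independent heavy-tailed entries, and Novikov et al. (2023) estimate a location without moments when the coordinates have independent signs.

None of these results covers (1.1) with independent infinite-variance innovations, and the obstacle is not merely technical. Take $\Omega_k=I+p_k^{-1}\mathbf 1\mathbf 1^\top$, which gives equicorrelation of order $1/p_k$, as in the simulations of BHLT. Expanding the product shows that every cell of $\mathcal E_t$ contains the grand mean of $\mathcal Z_t$. For standard Cauchy innovations, this mean is itself standard Cauchy. Dependence that is harmless under finite variance thus creates a pervasive term as large as a strong factor, in every period and every cell.

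### 1.1. Contributions and paper organization

Our remedy is to learn the coordinates in which the outliers are sparse, and to clip there.

Theorem 3.1 does this in polynomial time for symmetric power-law innovations, strong bounded factors and incoherent loadings. It gives the rate $1/L$ for factors and common components, and $\max_k(Tp_{-k})^{-1}+p^{-2}$ for loadings. When $\alpha\le1$, the errors have no mean, yet up to logarithms we only need $Tp_{-k}\ge p_k^2$. For a cubical tensor of order three, this allows $T$ to be far smaller than any $p_k$.

Theorem 3.2 drops the tail assumption and allows arbitrary volatility patterns and corrupted periods. In exchange, it needs $T\gg\max_kp_k\log(Tp)$ and its estimator is not efficiently computable. Theorem 3.3 shows that the leading loading rate is optimal, and that it is unattainable for $T\le p/2$ without the mode-wise structure.

The error model is that of tensor independent component analysis (Virta et al., 2017). The closest heavy-tailed result is by Anderson et al. (2015). They need polynomially many independent vectors, together with $1+\epsilon$ moments or orthogonal mixing, and have no factor component. Our fibres are dependent, contain the signal, and are mixed by the other unknown matrices.

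Several ingredients are borrowed:

- near-diagonality of heavy-tailed Gram matrices (Davis et al., 2016);
- joint diagonalisation of block covariances (Pham and Cardoso, 2001);
- repeated weak measurement as a way to find a joint eigenvector (Bauer and Bernard, 2011);
- extreme observations as estimates of directions (Janßen and Wan, 2020);
- barycentric spanners (Awerbuch and Kleinberg, 2008);
- pseudo-observations (Huber, 1981).

Section 2 defines the estimators, Section 3 states the results, and Section 4 concludes. Proofs are in the appendices.

### 1.2. Notation

Let $\ell=\log(Tp)$, $p_{\max}=\max_kp_k$, $\bar\alpha=\max(\alpha,1)$ and $\psi_\tau(x)=\max\{-\tau,\min(x,\tau)\}$, applied entrywise. The mode-$k$ unfoldings of $\mathcal X_t$ and $\mathcal F_t$ are $X_{k,t}$ and $F_{k,t}$. We write $W_{-k}=\bigotimes_{k'\ne k}W_{k'}$, and identify tensors with their vectorisations.

The norm $\|\cdot\|$ is Euclidean for vectors and tensors, and spectral for matrices. We put $|B|_q^q=\sum_{ij}|B_{ij}|^q$. A *monomial* matrix has one nonzero entry in each row and column. With $P_A$ the projector onto the columns of $A$, the loss is $\mathcal D(\widehat A,A)=\|(I-P_{\widehat A})P_A\|$. Constants $c,C$ may change between lines.

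## 2. Methodology

The first estimator has three steps. Choose half of the periods at random and divide them at random into three equal parts, one for each step. If a step is undefined, the output is arbitrary.

### 2.1. Estimation of the mixing matrices

**Step 1 (joint diagonalisation).** Split the first part into equal groups $s=0,\dots,g$, where $g=\lceil\ell^2\rceil$. For each mode $k$, put

$$
G_s=\sum_{t\in\text{group }s}X_{k,t}X_{k,t}^\top,\qquad H_s=\log\big(G_0^{-1/2}G_sG_0^{-1/2}\big),\qquad \phi(x)=(2\pi)^{-1/4}e^{-x^2/4}.
$$

A *draw* starts from a uniformly random unit vector $v$. For $s=1,\dots,g$, sample $\lambda_s$ from the density $\|\phi(H_s-\lambda_sI)v\|^2$, which is a normal mixture. Then replace $v$ by $\phi(H_s-\lambda_sI)v$, rescaled to unit length.

Make $\lceil p_k\ell^2\rceil$ draws. Keep a draw if its inner product with each draw already kept has modulus below $1/2$. Stack the kept draws as the rows of $V$, and set $W_k=VG_0^{-1/2}$.

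**Step 2 (extreme fibres).** Perform $\nu=1+\lceil\log_2(1/\min(\alpha,1))\rceil$ rounds, each on its own equal share of the second part. In a round, do the following for every $k$, using the matrices from the previous round.

1. Concatenate the matrices $X_{k,t}W_{-k}^\top$ over the periods of the round.
2. Select $p_k$ columns such that every column is a linear combination of them with coefficients in $[-2,2]$.
3. Let the new $W_k$ be the inverse of the selected matrix. In the last round, first scale the selected columns to unit length.

Such a selection can be found in polynomial time by exchanges that double the determinant (Awerbuch and Kleinberg, 2008).

### 2.2. Estimation of the loadings, the factors and their numbers

**Step 3 (clipped projection).** Let $W=\bigotimes_kW_k$ and $y_t=W\mathcal X_t$. For constants $b$ and $\tau\ge4b$, define the pseudo-observation

$$
\Gamma_t(x)=\psi_b(x)+\psi_\tau\big(y_t-\psi_b(x)\big).
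$$

Let $J=\lceil6\ell\rceil$. Split the third part into folds $I_1,\dots,I_J$, with $|I_j|$ proportional to $(J-j+1)^{-2}$. Start from $P_k=I$.

In round $j$, put $P=\bigotimes_kP_k$. For each $t\in I_j$, iterate $x\mapsto P\Gamma_t(x)$ from $x=0$ a total of $J$ times, call the result $x_t$, and put $\widetilde{\mathcal Y}_t=\Gamma_t(x_t)$. Then form

$$
\widehat M_k=\frac1{|I_j|\,p}\sum_{t\in I_j}\widetilde Y_{k,t}P_{-k}\widetilde Y_{k,t}^\top .
$$

In round 1, let $\widehat r_k$ be the number of eigenvalues of $\widehat M_k$ above $1/\log\tau$. In every round, replace $P_k$ by the projector onto the leading $\widehat r_k$ eigenvectors.

The estimate $\widehat A_k$ spans the range of $W_k^{-1}P_k$ and satisfies $\widehat A_k^\top\widehat A_k=p_kI$. For periods in the unused half, compute $x_t$ with the final $P$ and set $\widehat{\mathcal S}_t=W^{-1}x_t$. Exchanging the halves gives the remaining $\widehat{\mathcal S}_t$. Finally, $\widehat{\mathcal F}_t=p^{-1}\widehat{\mathcal S}_t\times_{k=1}^K\widehat A_k^\top$.

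The whole procedure uses polynomially many arithmetic operations and eigendecompositions.

### 2.3. Estimation without tail conditions

Fix $\tau$, $\kappa$ and $r_{\max}$. Put $\bar r=(2r_{\max})^K$, $\epsilon_0=1/(160\bar r)$ and $C_K=100\log(4K+5)$. A *candidate* consists of:

- matrices $W_k$ with singular values in $[1/\kappa,\kappa]$;
- loadings with $A_k'^\top A_k'=p_kI_{r_k'}$ and $r_k'\le r_{\max}$;
- cores with $\|\mathcal F_t'\|\le\tau p$;
- a set $\mathcal T$ of at least $0.95T$ periods.

Its residuals are $\mathcal R_t=(\mathcal X_t-\mathcal F_t'\times_{k=1}^KA_k')\times_{k=1}^KW_k$. The candidate is *admissible* if, for every cell $i$ and all unit vectors $v_k$,

$$
\#\{t\in\mathcal T:|\mathcal R_{t,i}|>\tau\}\le\epsilon_0T,\qquad \sum_{t\in\mathcal T}\Big\langle\psi_{2\tau}(\mathcal R_t),\bigotimes_kv_k\Big\rangle^2\le C_K\tau^2T. \tag{2.1}
$$

Thus clipping must be rare, and the clipped residuals must contain no further factor. Let $(\widetilde A_k,\widetilde r_k)$ come from an admissible candidate that minimises $\sum_kr_k'$.

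## 3. Assumptions and rates of convergence

### 3.1. Assumptions

**Assumption 1.** The order $K$ and the bound $r_{\max}\ge r_k$ are fixed. The loadings satisfy $A_k^\top A_k=p_kI$. The singular values of each $\Omega_k$ lie in $[1/\kappa,\kappa]$. The factors are nonrandom.

**Assumption 2.** For some fixed $\alpha\in(0,2)$ and $C_0$:

(i) the innovations $z_{t,i}$ are independent and symmetric, with $C_0^{-1}x^{-\alpha}\le\mathbb P(|z_{t,i}|>x)\le C_0x^{-\alpha}$ for $x\ge1$;

(ii) $\|\mathcal F_t\|\le C_0$ and $T^{-1}\sum_tF_{k,t}F_{k,t}^\top\succeq C_0^{-1}I$;

(iii) the entries of $\Omega_k^{-1}A_k$ are bounded by $C_0$.

**Assumption 3.** For some $\tau,\mu>0$:

(i) $z_{t,i}=\varepsilon_{t,i}\rho_{t,i}$, with independent uniform signs $\varepsilon_{t,i}$ and nonrandom $\rho_{t,i}\ge0$; in each cell, $\rho_{t,i}>\tau$ for at most $\epsilon_0T$ periods;

(ii) for every $k$ and unit vector $v$, $\|v^\top F_{k,t}\|\ge\mu$ for at least $T/2$ periods;

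(iii) on a set $\mathcal T_0$ of at least $0.95T$ periods, $\mathcal X_t$ is observed and $\|\mathcal F_t\|\le\tau p$; the other observations may be chosen adversarially.

Assumption 2(i) covers symmetric stable and Student laws with cell-specific bounded scales. Part (iii) requires the loadings to remain spread out after unmixing.

By conditioning on the magnitudes, Assumption 3 covers independent symmetric innovations with a common quantile bound, as well as tensor-$t$ errors. The magnitudes may be arbitrarily dependent.

If $\mathcal Z_t$ is i.i.d. over time with independent cells, the differences $\mathcal X_{2t}-\mathcal X_{2t-1}$ have symmetric innovations. The results on loadings and ranks then need no symmetry, provided the differenced factors satisfy the assumptions.

### 3.2. Rates of convergence

**Theorem 3.1.** *Let Assumptions 1 and 2 hold, with $K\ge2$ and $\min_kp_k\to\infty$. Put $\gamma=(1+\bar\alpha)/(2-\bar\alpha)$. There is $c_*=c_*(\alpha,K)$ with the following property. Suppose that*

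$$
T\ge\ell^{c_*},\qquad Tp_{-k}\ge p_k^{\gamma}\,\ell^{c_*}\quad(1\le k\le K). \tag{3.1}
$$

*Let $b$ be a large enough constant, and $\tau$ a large enough constant given $b$. Then $\mathbb P(\widehat r_k=r_k\text{ for all }k)\to1$, and*

$$
\max_k\mathcal D^2(\widehat A_k,A_k)=O_P\Big(\max_k\frac1{Tp_{-k}}+\frac1{p^2}\Big),\qquad \frac1{Tp}\sum_{t=1}^T\|\widehat{\mathcal S}_t-\mathcal S_t\|^2=O_P\Big(\frac1L\Big).
$$

*Moreover, $T^{-1}\sum_t\|\widehat{\mathcal F}_t-\mathcal F_t\times_{k=1}^K(\widehat A_k^\top A_k/p_k)\|^2=O_P(1/L)$.*

The rates contain neither $\alpha$ nor logarithms, and the term $p^{-2}$ is dominated when $T\le p\,p_{\max}$. For $\alpha\le1$ we have $\gamma=2$. With comparable dimensions, (3.1) then asks for polylogarithmic $T$ if $K\ge3$, and for nearly linear $T$ if $K=2$. For every $\alpha<2$, polylogarithmic $T$ suffices once $K\ge1+\gamma$.

**Theorem 3.2.** *Let Assumptions 1 and 3 hold, with $K\ge1$. There are $C_1,c>0$, depending only on $K$, $r_{\max}$ and $\kappa$, with the following property. Suppose that $T\ge C_1p_{\max}\ell$ and*

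$$
\delta_T:=C_1\frac{\tau^2}{\mu^2}\prod_{k=1}^K\Big(\frac1{p_k}+\frac{p_k\ell}T\Big)<1 .
$$

*Then, with probability at least $1-3e^{-cT}$, we have $\widetilde r_k=r_k$ and $\mathcal D^2(\widetilde A_k,A_k)\le\delta_T$ for all $k$.*

For bounded $\tau/\mu$ and diverging dimensions, this gives consistency when $T\gg p_{\max}\ell$. When $T\ge p_{\max}^2\ell$, the bound is of order $1/p=1/L$. The matrices $\Omega_k$ need not be identifiable.

### 3.3. Lower bounds

**Theorem 3.3.** *Fix $\alpha\in(0,2)$ and $k$, with $p_k\ge2$ and $p$ large. Let all ranks be one and $\mathcal F_t=1$, and let the innovations be i.i.d. standard symmetric $\alpha$-stable. In each case below, every estimator has $\mathcal D^2(\widehat A_k,A_k)\ge c\min(1,\rho)$ with probability at least $1/8$ for some parameter in the class.*

*(i) The mixing matrices are the identity, the loadings have bounded entries, and $\rho=1/(Tp_{-k})$.*

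*(ii) We have $T\le p/2$ and $\mathcal E_t=\Omega\mathcal Z_t$, where $\Omega$ is any $p\times p$ matrix with singular values in $[1/2,2]$ and $\|\Omega^{-1}\mathcal S_t\|_\infty\le C$. Here*

$$
\rho=\frac{p^{2/\alpha-1}}{Tp_{-k}\log p}.
$$

Part (i) shows that the leading loading rate in Theorem 3.1 is minimax. Part (ii) shows that the mode-wise structure is essential. For $\alpha\le1$, comparable dimensions, $K\ge3$ and a suitable polylogarithmic $T$, Theorem 3.1 gives the optimal rate, whereas under unstructured mixing no estimator is consistent.

## 4. Conclusion

Under the conditions of Theorem 3.1, infinite variance combined with unknown separable dependence leaves the leading rates of tensor factor analysis unchanged. We have not shown that (3.1) is necessary, and the divergence of $\gamma$ as $\alpha\to2$ probably reflects our method. The logarithmic exponents are not optimised, and we make no claim about finite-sample performance. An efficient version of Theorem 3.2 remains open.

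## Appendix A. Preliminary lemmas

The assumptions of Theorem 3.1 hold throughout this appendix, and all dimensions are large. We use four conventions.

- $x\lessapprox y$ means $x\le\ell^Cy$, where $C$ depends on $\alpha$ and $K$ but not on $c_*$.
- $\varsigma$ is a quantity $\ell^{-c}$, where $c$ can be made as large as needed by increasing $c_*$.
- "W.h.p." means with probability tending to one.
- "Overwhelming probability" means at least $1-Ce^{-c\ell^2}$, which survives union bounds over polynomially many events.

W.h.p. every innovation has modulus at most $(Tp)^{3/\alpha}$.

Fix a mode $k$, and put $d=p_k$ and $\Omega=\Omega_k$. For a group of $n$ periods in Step 1 or 2, put $N=np_{-k}$ and $\theta=N^{1/\alpha}$. Let $z_j,\sigma_j\in\mathbb R^N$ be the $j$th rows of the concatenated mode-$k$ unfoldings of $\mathcal Z_t$ and of $\mathcal S_t\times_{k'=1}^K\Omega_{k'}^{-1}$. The $z_j$ are independent, and $\|\sigma_j\|_\infty\le C$. Since $\gamma\ge2\bar\alpha$, (3.1) gives

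$$
d^{2\bar\alpha}/N\le d^\gamma/N\le\varsigma. \tag{A.1}
$$

**Lemma A.1.** *Let $\Lambda$ be diagonal, with all $|\Lambda_a|\lessapprox1$ and with $|\Lambda_a|\ge1$ for at least $2^{-K}N$ indices. Put $\tilde z=\Lambda z_j$ and $v=\tilde z/\|\tilde z\|_\infty$, with $0/0=0$. Then:*

*(i) with overwhelming probability, $\theta\lessapprox\|\tilde z\|_\infty$ and $\|\tilde z\|\lessapprox\|\tilde z\|_\infty$;*

*(ii) with probability $1-C/\ell$, $\|\tilde z\|_\infty\lessapprox\theta$;*

*(iii) $\mathbb E|v_a|^q\lessapprox1/N$ for every coordinate $a$ and every $q\ge\alpha$.*

*Proof.* Let $\theta_0=(N/\ell^2)^{1/\alpha}$. The lower tail bound gives $\mathbb P(\|\tilde z\|_\infty\le\theta_0)\le e^{-c\ell^2}$. Off this event,

$$
\|\tilde z\|^2\le\|\tilde z\|_\infty^2\sum_a\min(1,\tilde z_a^2/\theta_0^2).
$$

The sum has independent terms in $[0,1]$ and mean $\lessapprox1$, so Chernoff's bound gives (i). Part (ii) is a union bound. For (iii), off the same event $|v_a|^q\le\min(1,|\tilde z_a|/\theta_0)^\alpha$, and the mean of this bound is $\lessapprox1/N$. ∎

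Call $W_k$ *$\Delta$-aligned* if, up to a scalar multiple,

$$
W_k\Omega_k=\Pi(I+\Delta)\Lambda .
$$

Here $\Pi$ is monomial with nonzero entries of modulus in $[1,4]$. The matrix $\Lambda$ is diagonal, with all $|\Lambda_j|\lessapprox1$ and at least half of them $\ge1$. Scalar multiples do not affect the selections in Step 2.

**Lemma A.2.** *W.h.p. Step 1 returns a $\Delta$-aligned $W_k$ with $\|\Delta\|_F^2\le\varsigma d^{1/\bar\alpha-1}$.*

*Proof. Near-diagonality.* Let $\Sigma=I_n\otimes\Omega_{-k}^\top\Omega_{-k}$, whose eigenvalues lie in $[c,C]$. In group $s$,

$$
(\Omega^{-1}G_s\Omega^{-\top})_{ij}=(z_i+\sigma_i)^\top\Sigma(z_j+\sigma_j).
$$

Put $D_s=\operatorname{diag}(z_j^\top\Sigma z_j)$ and write $G_s=\Omega D_s^{1/2}\Xi_sD_s^{1/2}\Omega^\top$. With $v_j=z_j/\|z_j\|_\infty$, Lemma A.1(i) gives

$$
|(\Xi_s-I)_{ij}|\lessapprox 1_{i\ne j}|v_i^\top\Sigma v_j|+\frac{|v_i^\top\Sigma\sigma_j|+|v_j^\top\Sigma\sigma_i|}{\theta}+\frac N{\theta^2}.
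$$

By symmetry, the coordinates of $v_i$ are uncorrelated. Lemma A.1(iii) therefore gives $\mathbb E(v_i^\top\Sigma v_j)^2\lessapprox\|\Sigma\|_F^2/N^2\lessapprox1/N$ for $i\ne j$, and $\mathbb E(v_i^\top\Sigma\sigma_j)^2\lessapprox1$. By Markov's inequality, w.h.p.

$$
\max_s\|\Xi_s-I\|_F\lessapprox\epsilon:=dN^{-1/2}+dN^{1-2/\alpha}.
$$

If $\alpha\le1$, (A.1) gives $\epsilon\le\varsigma$. If $\alpha>1$, it gives $\epsilon\le\varsigma(d^{1-\alpha}+d^{-1/\alpha})$. In both cases $\epsilon^2\le\varsigma d^{1/\bar\alpha-1}$.

*Logarithms.* There is an orthogonal $O$ with $G_0^{-1/2}=O\Xi_0^{-1/2}D_0^{-1/2}\Omega^{-1}$. With $\Theta_s=D_sD_0^{-1}$ and $B=\Theta_s^{1/2}\Xi_s\Theta_s^{1/2}$, this gives

$$
O^\top H_sO=\log(\Xi_0^{-1/2}B\,\Xi_0^{-1/2}).
$$

For positive definite matrices, $\|\log B-\log B'\|_F\le\|\log(B'^{-1/2}BB'^{-1/2})\|_F$ (Bhatia, 2007, Theorem 6.1.4). Hence $\|\log B-\log\Theta_s\|_F\lessapprox\epsilon$.

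Now let $Y=\frac12\log\Xi_0$ and $B_u=e^{-uY}Be^{-uY}$ for $0\le u\le1$. In an eigenbasis of $B_u$, the derivative of $\log B_u$ has entries $-Y_{ij}\,h\coth(h/2)$, where $h$ is the log-ratio of eigenvalues $i$ and $j$. We have $|h\coth(h/2)|\le2+|h|\le C\ell$. So, with $H_s^0=\log\Theta_s$,

$$
\sum_{s=1}^g\|O^\top H_sO-H_s^0\|_F\lessapprox\epsilon. \tag{A.2}
$$

We work in the basis $O$ from now on.

*Separation.* Let $h_{sj}$ be the diagonal entries of $H_s^0$. For a suitable $C$, truncation gives $\mathbb P(D_{s,j}\le C\theta^2)\ge1/2$, and the lower tail bound gives $\mathbb P(D_{s,j}\ge e^2C\theta^2)\ge c$. Thus $\log D_{s,j}$ avoids any given open interval of length two with probability at least $c$.

Given group 0, the events $\{|h_{si}-h_{sj}|\ge1\}$ are independent over $s$, and each has probability at least $c$ when $i\ne j$. Hence, w.h.p., $\sum_s(h_{si}-h_{sj})^2\ge c\ell^2$ for all $i\ne j$.

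*The draws.* Put $\Phi_\lambda=\phi(H_g-\lambda_gI)\cdots\phi(H_1-\lambda_1I)$, and define $\Phi_\lambda^0$ likewise from the $H_s^0$. Given the starting vector $v_0$, the vector $\lambda$ has density $\|\Phi_\lambda v_0\|^2$, and the output $v$ is proportional to $\Phi_\lambda v_0$.

We have $\int\phi(x-u)\phi(y-u)\,du=e^{-(x-y)^2/8}$. Expanding in eigenbases, for symmetric $H,H'$,

$$
\int\phi(H-uI)^2du=I,\qquad\int\|\phi(H-uI)-\phi(H'-uI)\|_F^2\,du\le\tfrac14\|H-H'\|_F^2 .
$$

Replace one factor of $\Phi_\lambda$ at a time. By (A.2), $(\int\|\Phi_\lambda-\Phi_\lambda^0\|_F^2\,d\lambda)^{1/2}\lessapprox\epsilon$.

The matrix $\Phi_\lambda^0$ is diagonal, with positive entries $\varphi_j(\lambda)$. Let $j(\lambda)$ index the largest entry, and let $\Phi_\lambda^1$ retain only that entry. By separation,

$$
\int\|\Phi_\lambda^0-\Phi_\lambda^1\|_F^2\,d\lambda\le\sum_{i\ne j}\int\varphi_i\varphi_j\,d\lambda\le d^2e^{-c\ell^2}.
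$$

Thus $\beta:=(\int\|\Phi_\lambda-\Phi_\lambda^1\|_F^2\,d\lambda)^{1/2}\lessapprox\epsilon$. Since $\mathbb Ev_0v_0^\top=I/d$,

$$
\mathbb E\big(1-v_{j(\lambda)}^2\big)\le\frac{\beta^2}d,\qquad\mathbb P(j(\lambda)=j)=\frac1d\int_{j(\lambda)=j}\|\Phi_\lambda\|_F^2\,d\lambda\ge\frac1{4d}.
$$

The last step uses $\int\varphi_j^2=1$ and $\beta=o(1)$.

W.h.p. every index therefore occurs among the draws, and their total squared distance from the corresponding vectors $\pm e_j$ is $\lessapprox\epsilon^2$. Exactly one draw per index is kept. Hence

$$
W_k\Omega=\Pi(I+\Delta_1)\,\Xi_0^{-1/2}D_0^{-1/2},\qquad\|\Delta_1\|_F\lessapprox\epsilon,
$$

with $\Pi$ a signed permutation. Absorb $\Xi_0^{-1/2}$ into $I+\Delta$. By Lemma A.1(i)–(ii), w.h.p. a scalar multiple of $D_0^{-1/2}$ serves as $\Lambda$. ∎

**Lemma A.3.** *Let $\alpha\le q\le\bar\alpha$. Suppose that, before a round of Step 2, each $W_{k'}$ is $\Delta_{k'}$-aligned, with*

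$$
\|\Delta_{k'}\|_F\le\varsigma,\qquad\frac1{p_{k'}}\sum_i\|(\Delta_{k'})_{i\cdot}\|_{\min(q,1)}^{2q}\le1. \tag{A.3}
$$

*Then w.h.p. the inverse $W_k$ of the selected columns is $\Delta$-aligned, with $|\Delta|_q^q\le\varsigma d^{1-\bar\alpha}$.*

*If $q=\alpha$ and the columns are first normalised, then w.h.p. $W_k\Omega=\Pi(I+\Delta)$, with the same bound on $\Delta$. Here $\Pi$ is monomial with nonzero entries of modulus in $[1/(2\kappa),2\kappa]$.*

*Proof.* Condition on the earlier folds. Up to a scalar, the concatenated matrix is $\Omega Y$, where $Y$ has independent rows $y_j=M\Lambda(z_j+\sigma_j)$. Here

$$
M=I_n\otimes\bigotimes_{k'\ne k}\Pi_{k'}(I+\Delta_{k'}),\qquad\Lambda=I_n\otimes\bigotimes_{k'\ne k}\Lambda_{k'} .
$$

Write $M_f$ for row $f$ of $M$. Put $D_j=\|y_j\|_\infty$ and $u_{jf}=y_{jf}/D_j$. Let $U=(u_{jf})$ have columns $u_f$, and let $u_f^-$ be $u_f$ with a largest entry set to zero.

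*Moments.* The matrix $M$ is a monomial matrix times $I+\Delta'$, with $\|\Delta'\|\le\varsigma$. Also $\|M\Lambda\sigma_j\|_\infty\lessapprox\sqrt N\le\varsigma\theta$. By Lemma A.1(i), with overwhelming probability, $D_j$ is within constant factors of $\|\Lambda z_j\|_\infty$, and so $\theta\lessapprox D_j$.

Apply Lemma A.1(iii), using subadditivity of $|x|^q$ if $q\le1$ and Minkowski's inequality if $q>1$. This gives

$$
\mathbb E|u_{jf}|^q\lessapprox\mu_f:=\|M_f\|_{\min(q,1)}^q/N .
$$

Row norms multiply under Kronecker products, so (A.3) gives $\sum_f\mu_f^2\le C/N$. By independence of the rows, Markov's inequality and (A.1), w.h.p.

$$
Q:=\sum_f\sum_{i\ne j}|u_{if}|^q|u_{jf}|^q\lessapprox d^2/N,\qquad\text{so}\quad Q\le\varsigma d^{1-\bar\alpha}. \tag{A.4}
$$

We shall use two elementary inequalities:

$$
\sum_f\|u_f\|_\infty^q\|u_f^-\|_q^q\le Q,\qquad\|x\|_1\le d^{1-1/\bar\alpha}\|x\|_q\quad(x\in\mathbb R^d). \tag{A.5}
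$$

*Every column has $\|u_f^-\|_1\le1/16$.* If $\|u_f\|_\infty\ge\ell^{-2}$, this follows from (A.4) and (A.5). Otherwise $\|u_f\|_1=\sum_i|u_{if}|1\{|u_{if}|<\ell^{-2}\}$. This sum has independent terms in $[0,\ell^{-2}]$. Its mean is $\lessapprox d\mu_f^{1/\bar\alpha}\le CdN^{-1/(2\bar\alpha)}\le\varsigma$. Chernoff's bound makes it at most $1/16$ with overwhelming probability.

*The selection.* Let $S$ be the selected set of columns. The selection rule is invariant under left multiplication, so the entries of $U_S^{-1}U$ lie in $[-2,2]$. For each $j$, choose $f(j)$ with $|u_{j,f(j)}|=1$.

Let $\omega$ be a row of $U_S^{-1}$. From $|\omega^\top u_{f(j)}|\le2$ for all $j$, we get $\|\omega\|_\infty\le2+\|\omega\|_\infty/16$, so $\|\omega\|_\infty\le3$. Each $f\in S$ has $\omega^\top u_f=1$ for some such $\omega$. Hence $\|u_f\|_\infty\ge1/3-1/16>1/4$, and

$$
\sum_{f\in S}\|u_f^-\|_q^q\le16Q .
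$$

Suppose some coordinate $j$ carried the largest entry of no selected column. By (A.5), row $j$ of $U_S$ would then have $\ell_1$ norm below $1/2$. This is impossible, because $u_{j,f(j)}=\pm1$ is a combination of that row with coefficients in $[-2,2]$.

Therefore $U_S=(I+\Delta_1)\Pi_1$, where $\Pi_1$ is monomial with nonzero entries of modulus in $[1/4,1]$, and $|\Delta_1|_q^q\le CQ$. For $q\le2$, the quantity $|\cdot|_q$ is submultiplicative and $|\cdot|_q^{\min(q,1)}$ is subadditive. The Neumann series thus gives $(I+\Delta_1)^{-1}=I+\Delta$ with $|\Delta|_q^q\le CQ$.

Hence $W_k\Omega=\Pi_1^{-1}(I+\Delta)\operatorname{diag}(D_j)^{-1}$. Lemma A.1(i)–(ii) supplies the required scaling.

*Normalised columns.* Let $q=\alpha$. Write the selected column $f$ of $Y$ with dominant coordinate $j$ (in $U$) as $y_{jf}(e_j+\Delta_2e_j)$. Since $|u_{jf}|\ge1/4$,

$$
|\Delta_2|_\alpha^\alpha\lessapprox\theta^{-\alpha}\sum_f\sum_{i\ne j}|y_{if}|^\alpha|u_{jf}|^\alpha .
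$$

Restricted to the event that the innovations in row $i$ are at most $(Tp)^{3/\alpha}$, the variable $\theta^{-\alpha}|y_{if}|^\alpha$ has mean $\lessapprox\mu_f$. As in (A.4), w.h.p. $|\Delta_2|_\alpha^\alpha\le\varsigma d^{1-\bar\alpha}$.

The normalised matrix is $\Omega(I+\Delta_2)$ times a monomial matrix with entries $\pm1/\|\Omega(e_j+\Delta_2e_j)\|$. Inverting it finishes the proof. ∎

For the next two lemmas, condition on matrices $W_k$ that satisfy the last conclusion of Lemma A.3. Write $y_t=\chi_t+\xi_t$, with $\chi_t=W\mathcal S_t$ and $\xi_t=M\mathcal Z_t$, where now $M=\bigotimes_kW_k\Omega_k$. Let $P_{0k}$ project onto the range of $W_kA_k$, and put $P_0=\bigotimes_kP_{0k}$. Constants $C$ may depend on $b$, but only constants $C_\tau$ may depend on $\tau$.

**Lemma A.4.** *The singular values of each $W_k$ lie in $[c,C]$. Moreover:*

*(i) $\|\chi_t\|_\infty\le b/2$ for $b$ large enough, and $(P_0)_{ii}\le C/p$;*

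*(ii) $\mathbb P(|\xi_{t,i}|>\tau/4)\le\eta:=C\tau^{-\alpha}$;*

*(iii) $\operatorname{Var}\sum_ia_if(\xi_{t,i})\le C_\tau\|a\|^2$ for every 1-Lipschitz $f$ with $|f|\le\tau$.*

*Proof.* We have $\|\Delta_k\|\le|\Delta_k|_\alpha\le1/2$, which gives the singular value bounds. By (A.5), the rows of $\Delta_k$ have $\ell_1$ norm at most one. So $W_kA_k$ has bounded entries by Assumption 2(iii), and (i) follows.

The matrix $M^*=(|M_{ij}|^{\alpha/2})$ has bounded spectral norm, because each Kronecker factor has norm at most $C(1+|\Delta_k|_\alpha^{\alpha/2})$. In particular $\sum_j|M_{ij}|^\alpha\le C$. Truncating each $M_{ij}z_j$ at $\tau/4$ and applying Chebyshev's inequality gives (ii).

For an independent copy $z_j'$, we have $\mathbb E\min(2\tau,m|z_j-z_j'|)^2\le C_\tau m^\alpha$. The Efron–Stein and Minkowski inequalities bound the variance in (iii) by

$$
C_\tau\sum_j\Big(\sum_i|a_i|\,|M_{ij}|^{\alpha/2}\Big)^2\le C_\tau\|M^*\|^2\|a\|^2. \qquad∎
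$$

Let $O_t=\operatorname{diag}(1\{|\xi_{t,i}|>\tau/2\})$. Each coordinate of $\Gamma_t(x)$ is a 1-Lipschitz function of $\psi_b(x_i)$, and equals $y_{t,i}$ when $|\xi_{t,i}|\le\tau/2$. Hence

$$
\|\Gamma_t(x)-\Gamma_t(x')\|\le\|O_t(\psi_b(x)-\psi_b(x'))\|\le\|O_t(x-x')\|,\qquad\Gamma_t(\chi_t)=\chi_t+\psi_\tau(\xi_t). \tag{A.6}
$$

**Lemma A.5.** *Let $\tau$ be large. Let the $P_k$ be fixed projectors with $e:=\max_k\|P_k-P_{0k}\|\le1/(4K)$. Then $\widetilde{\mathcal Y}_t=\chi_t+\zeta_t+R_t$, where*

$$
\mathbb E\zeta_t=0,\qquad\mathbb E\zeta_t\zeta_t^\top\preceq C_\tau I,\qquad\|\zeta_t\|+\|R_t\|\le C_\tau\sqrt p .
$$

*There is an event $\mathcal G_t$ with $\mathbb P(\mathcal G_t^c)\le C_\tau/p$ and $\mathbb E\|R_t\|^21_{\mathcal G_t}\le C\eta pe^2+Cp^{-2}$. Finally, $\mathbb E\|x_t-\chi_t\|^2\le C_\tau(1+pe^2)$.*

*Proof.* Drop the index $t$. For a small constant $c_0$, let

$$
\mathcal G=\{\operatorname{tr}(OP_0)\le1/4,\ \|P_0\psi_\tau(\xi)\|\le c_0\sqrt p\}.
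$$

Bound the indicators in $O$ by a Lipschitz function that vanishes on $[-\tau/4,\tau/4]$. By Lemma A.4, the resulting bound on $\operatorname{tr}(OP_0)$ has mean at most $1/8$ and variance at most $C_\tau/p$. Also $\mathbb E\|P_0\psi_\tau(\xi)\|^2\le C_\tau$. Hence $\mathbb P(\mathcal G^c)\le C_\tau/p$.

On $\mathcal G$ we have $\|OP_0\|\le1/2$. By (A.6), $P_0\Gamma$ is a $1/2$-contraction of the range of $P_0$. Its fixed point $x^0=\chi+h$ satisfies $\|h\|\le2\|P_0\psi_\tau(\xi)\|$, so $\|h\|_\infty\le C\|h\|/\sqrt p\le b/2$.

Thus $\psi_b$ leaves $\chi\pm h$ unchanged, and the fixed-point equation reads $P_0\psi_\tau(\xi-h)=0$. Replacing $\xi$ by $-\xi$ preserves $\mathcal G$ and, by uniqueness, replaces $h$ by $-h$. Therefore

$$
\zeta:=(\Gamma(x^0)-\chi)1_{\mathcal G}=(h+\psi_\tau(\xi-h))1_{\mathcal G}
$$

is odd in $\xi$ and has mean zero. On $\mathcal G$, $\|\zeta-\psi_\tau(\xi)\|\le\|h\|$, so the covariance bound follows from Lemma A.4(iii). The norm bounds hold because $\Gamma$ is bounded.

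On $\mathcal G$, the inner iterates $x^{(j)}$ satisfy

$$
x^{(j+1)}-x^0=P\big(\Gamma(x^{(j)})-\Gamma(x^0)\big)+(P-P_0)(\chi+\zeta). \tag{A.7}
$$

Put $w_j=\|O(x^{(j)}-x^0)\|$. Since $\|OP\|\le1/2+Ke\le3/4$,

$$
w_{j+1}\le\tfrac34w_j+\|O(P-P_0)\chi\|+\|(P-P_0)\zeta\|,\qquad w_0\le b\sqrt p .
$$

The last two terms have second moments at most $C\eta pe^2$ and $C_\tau e^2$. For large $p$, it follows that $\mathbb Ew_j^21_{\mathcal G}\le C\eta pe^2+Cp^{-2}$ for $j\ge J-1$. On $\mathcal G$, $\|R\|\le w_J$ by (A.6), which gives the bound on $R$.

The bound on $x_t$ follows on $\mathcal G$ from (A.7) and the bound on $h$. Off $\mathcal G$, use $\|x_t-\chi\|^2\le C_\tau p$. ∎

## Appendix B. Proofs

### Proof of Theorem 3.1

*Unmixing.* Apply Lemma A.2, and then apply Lemma A.3 in round $i$ with $q_i=\max(\alpha,2^{1-i})$. We check (A.3).

If $q\le1$, Cauchy–Schwarz bounds the average in (A.3) by $|\Delta_{k'}|_{2q}^{2q}$. This is at most one, since $2q_1=2$ and $2q_i\ge q_{i-1}$. If $q=\alpha>1$, there is one round, and the average is at most $p_{k'}^{\alpha-1}\|\Delta_{k'}\|_F^{2\alpha}\le1$.

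As $q_\nu=\alpha$, Lemmas A.4 and A.5 apply w.h.p.

*A crude bound.* Let $n_j=|I_j|$, so that $\sum_j1/n_j\le CJ^3/T\to0$. The folds are random. By Chebyshev's inequality, w.h.p. every fold satisfies the eigenvalue bound of Assumption 2(ii) with $2C_0$ in place of $C_0$. Condition on such a partition.

In round $j$, condition on the past and put

$$
M_k^0=\frac1{n_jp}\sum_{t\in I_j}\chi_{k,t}P_{-k}\chi_{k,t}^\top .
$$

Suppose that $j=1$, or that the current error $e$ is at most $1/(4K)$. Then $M_k^0$ has the same range as $P_{0k}$, and its nonzero eigenvalues are at least $c$.

By (A.6), $\|\widetilde{\mathcal Y}_t-\chi_t-\psi_\tau(\xi_t)\|^2\le4b^2\operatorname{tr}O_t$. For a unit vector $v$ and large $p_k$, Lemma A.4 then gives

$$
\mathbb E\|v^\top(\widetilde Y_{k,t}-\chi_{k,t})\|^2\le C_\tau p_{-k}+C\eta p\le C\eta p .
$$

Hence $\|\mathbb E\widehat M_k-M_k^0\|\le C\sqrt\eta$. The summands of $\widehat M_k$ are independent and bounded, so $\mathbb E\|\widehat M_k-\mathbb E\widehat M_k\|_F^2\le C_\tau/n_j$.

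Except with probability $C_\tau/n_j$, we thus have $\|\widehat M_k-M_k^0\|\le C\sqrt\eta$. For large $\tau$, $C\sqrt\eta<1/\log\tau<c/2$, so round 1 finds the ranks. By the Davis–Kahan theorem, the error $e_j$ after round $j$ is at most $C\max_k\|\widehat M_k-M_k^0\|$. By induction, the event $\mathcal A_J$ that the ranks are correct and $e_j\le1/(4K)$ for all $j\le J$ holds w.h.p.

*A sharp bound.* Let $j\ge2$ and $e=e_{j-1}\le1/(4K)$. Insert the decomposition of Lemma A.5 into $\widehat M_k$. Since $P_{-k}$ has bounded rank, $\mathbb E\|\zeta_{k,t}P_{-k}\|_F^2\le C_\tau p_k$. There are three kinds of terms.

1. The cross terms $\zeta_{k,t}P_{-k}\chi_{k,t}^\top$ are independent and centred. Their normalised sum has mean squared Frobenius norm at most $C_\tau p_k/(n_jp)$.
2. The terms $\zeta_{k,t}P_{-k}\zeta_{k,t}^\top$ contribute a mean of spectral norm at most $C_\tau/p$. Since $\|\zeta_t\|^2\le C_\tau p$, their fluctuation also has mean square at most $C_\tau p_k/(n_jp)$.
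3. The terms involving $R_t$ have expected norm at most
$$
\max_t\,p^{-1}\mathbb E\big(2\|R_t\|\,\|(\chi_{k,t}+\zeta_{k,t})P_{-k}\|_F+\|R_t\|^2\big)\le C\sqrt\eta\,e+C_\tau/p .
$$
Here we split according to $\mathcal G_t$, and use $C_\tau p_k\le p$, which holds eventually because $K\ge2$.

Choose $\tau$ large enough. Davis–Kahan then gives

$$
\mathbb E(e_j\mid\text{past})\le\tfrac12e_{j-1}+C_\tau\Big(\sqrt{\frac{p_{\max}}{n_jp}}+\frac1p\Big).
$$

Iterate this along the events that all earlier errors are at most $1/(4K)$. Since $n_j\ge cT/(J-j+1)^2$ and $2^{-J}\le(Tp)^{-4}$,

$$
\mathbb Ee_J1_{\mathcal A_J}\le C_\tau\Big(\sqrt{\frac{p_{\max}}{Tp}}+\frac1p\Big).
$$

Multiplication by $W_k^{-1}$ changes subspace distances by bounded factors, so the loading rate follows.

For periods in the unused half, Lemma A.5 gives $\mathbb E\|\widehat{\mathcal S}_t-\mathcal S_t\|^2/p\le C_\tau(p^{-1}+e_J^2)$, conditionally on the first half. This yields the rate $1/L$. The factor error is $p^{-1}(\widehat{\mathcal S}_t-\mathcal S_t)\times_{k=1}^K\widehat A_k^\top$, whose norm is at most $\|\widehat{\mathcal S}_t-\mathcal S_t\|/\sqrt p$. ∎

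### Proof of Theorem 3.2

Write $\psi=\psi_{2\tau}$.

*The truth is admissible.* Take $W_k=\Omega_k^{-1}$ and $\mathcal T=\mathcal T_0$, so that $\mathcal R_t=\mathcal Z_t$. The first condition in (2.1) is Assumption 3(i).

The sum in the second condition is at most the square of the supremum of

$$
\sum_{t=1}^Ta_t\Big\langle\psi(\mathcal Z_t),\bigotimes_kv_k\Big\rangle
$$

over unit vectors $a,v_1,\dots,v_K$. For fixed vectors, this exceeds $x$ in modulus with probability at most $2e^{-x^2/(8\tau^2)}$. Nets of radius $1/(2K+2)$ have at most $(4K+5)^{2T}$ points in total and lose a factor two. So (2.1) holds with probability $1-2e^{-T}$.

*Reduction to a subtensor.* Put $m_k=\min\{p_k,\lfloor c_1T/(p_k\ell)\rfloor\}$, where $c_1$ is chosen below. For large $C_1$, $m_k\ge\min(p_k,2r_{\max})$.

We use the following fact (Avron and Boutsidis, 2013). If $U$ is $n\times s$ with orthonormal columns and $s\le m\le n$, then some $m$ rows form a matrix $U_I$ with

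$$
\operatorname{tr}(U_I^\top U_I)^{-1}\le s(n-s+1)/(m-s+1).
$$

Consider any admissible candidate. Apply this fact to an orthonormal basis of $W_k\mathcal V_k$, where $\mathcal V_k=\operatorname{span}(A_k,A_k')$. We obtain a submatrix $\bar W_k$ of $m_k$ rows of $W_k$ such that

$$
\Big\|\Big(\bigotimes_k\bar W_k\Big)x\Big\|^2\ge c\,\frac{\prod_km_k}p\,\|x\|^2\qquad\text{for all }x\in\bigotimes_k\mathcal V_k. \tag{B.1}
$$

Let $B_k=\bar W_kA_k'$, and let $U_k$ be an orthonormal basis of $\bar W_k\mathcal V_k$. After padding with zeros, $\vartheta=(\bar W_k,B_k,U_k)_k$ has $D\le C\sum_km_kp_k$ real coordinates. Let $U=\bigotimes_kU_k$ have rows $u_i$.

Fix a grid of $p^{C}$ cores that approximates every $\|\mathcal F'\|\le\tau p$ within $\tau/(\kappa^K\sqrt p)$. Put $C_2=1+\sqrt{40\bar rC_K}$. Let $\mathcal C_\vartheta$ be the set of tensors $x$ such that, for some grid point $\mathcal F'$, the tensor $R=x\times_{k=1}^K\bar W_k-\mathcal F'\times_{k=1}^KB_k$ satisfies

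$$
\|U^\top\psi(R)\|\le C_2\tau,\qquad\sum_i\|u_i\|^21\{|R_i|>2\tau\}\le1/4. \tag{B.2}
$$

The columns of $U$, extended by zeros, are unit product vectors, and there are at most $\bar r$ of them. Rounding a core to the grid moves the residual by at most $\tau$ in norm. By (2.1) and Markov's inequality, each condition in (B.2) fails for at most $T/40$ periods of $\mathcal T$. Intersecting with $\mathcal T_0$, we find that $\mathcal S_t+\mathcal E_t\in\mathcal C_\vartheta$ for at least $0.85T$ periods.

*Symmetrisation.* Condition on the unordered pairs $\{\mathcal E_t,-\mathcal E_t\}$. A family of $n$ polynomials of degree at most $\delta$ in $D$ variables has at most $(8e\delta n)^D$ sign patterns (Pollack and Roy, 1993).

Apply this first to the polynomials $R_i\pm2\tau$ in $\vartheta$, over all cells, all grid points and the $2T$ points $\mathcal S_t\pm\mathcal E_t$. Given their signs, the conditions (B.2) are polynomial inequalities of degree at most $4K$, so the bound applies again. The sets $\mathcal C_\vartheta$ therefore induce at most $e^{CD\ell}\le e^{T/1600}$ membership patterns on these points, if $c_1$ is small.

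For each pattern, the difference between the numbers of periods with $\mathcal S_t+\mathcal E_t\in\mathcal C_\vartheta$ and with $\mathcal S_t-\mathcal E_t\in\mathcal C_\vartheta$ is a Rademacher sum with coefficients in $\{0,\pm1\}$. It exceeds $T/20$ with probability at most $e^{-T/800}$. So, with probability $1-e^{-T/1600}$, every admissible candidate has at least $0.65T$ periods in which both points lie in $\mathcal C_\vartheta$.

*Conclusion.* Take such a period, with residuals $R^\pm$ and fitted tensors $\mathcal S^\pm$ built from the loadings $A_k'$. The noise cancels in the sum:

$$
H:=R^++R^-=(2\mathcal S_t-\mathcal S^+-\mathcal S^-)\times_{k=1}^K\bar W_k .
$$

So $H$ lies in the range of $U$, and $H_i^2\le\|u_i\|^2\|H\|^2$. By (B.2), the cells clipped in $R^+$ or $R^-$ carry at most half of $\|H\|^2$.

Now $(x+y)(\psi(x)+\psi(y))$ is nonnegative, and equals $(x+y)^2$ when neither argument is clipped. Therefore

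$$
\tfrac12\|H\|^2\le\langle H,\psi(R^+)+\psi(R^-)\rangle\le2C_2\tau\|H\| .
$$

By (B.1), $\|2\mathcal S_t-\mathcal S^+-\mathcal S^-\|^2\le C\tau^2p/\prod_km_k$.

Apply $I-P_{A_k'}$ in mode $k$, which removes $\mathcal S^\pm$. If $v$ is a leading right singular vector of $(I-P_{A_k'})A_k$, we obtain

$$
\mathcal D^2(A_k',A_k)\,\|v^\top F_{k,t}\|^2\le C\tau^2\Big/\prod_{k'}m_{k'} .
$$

By Assumption 3(ii), one of the $0.65T$ periods has $\|v^\top F_{k,t}\|\ge\mu$. Every admissible candidate thus satisfies $\mathcal D^2(A_k',A_k)\le\delta_T<1$, which forces $r_k'\ge r_k$. Since the truth is admissible, a minimiser has the true ranks. ∎

### Proof of Theorem 3.3

Take $A_{k'}=\mathbf 1$ for $k'\ne k$. For $\omega\in\{\pm1\}^m$ with $m=\lfloor p_k/2\rfloor$, and $\delta\le1/2$, let $A_k$ consist of the pairs $(\sqrt{1+\delta\omega_i},\sqrt{1-\delta\omega_i})$, with a final entry 1 if $p_k$ is odd.

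Two vertices at Hamming distance $h$ have $\mathcal D^2\ge c\delta^2h/m$. Neighbouring vertices give signals $a=\mathcal S_t$ that differ by at most $C\delta$ in $2p_{-k}$ cells.

Suppose that neighbouring laws are within $1/2$ in total variation. By Assouad's argument, under the uniform prior the expected fraction of wrongly decoded coordinates is at least $1/4$. That fraction is then at least $1/8$ with probability at least $1/7$, in which case $\mathcal D^2\ge c\delta^2$. It remains to choose $\delta$.

(i) The stable location family has finite Fisher information (DuMouchel, 1973). The squared Hellinger distance between neighbours is therefore at most $CTp_{-k}\delta^2$. Take $\delta^2=c\min(1,\rho)$.

(ii) Put $\Omega=I+(p\log p)^{-1/2}G$, where $G$ has independent standard normal entries. W.h.p. $\|\Omega-I\|\le3/\sqrt{\log p}$, and then $\|\Omega^{-1}a-a\|\le C\sqrt{p/\log p}$. The law of $\Omega^{-1}a-a$ is invariant under rotations fixing $a$, so w.h.p. $\|\Omega^{-1}a\|_\infty\le C$. The prior thus gives the stated class probability $1-o(1)$.

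Reveal the $p\times T$ innovation matrix $Z$ to the statistician. Given $Z$, the rows of the data matrix minus $Z$ are independent, with laws $N(a_i\mathbf 1,Z^\top Z/(p\log p))$. The Kullback–Leibler divergence between neighbours is at most

$$
Cp_{-k}\delta^2\,p\log p\;\mathbb E\,\mathbf 1^\top(Z^\top Z)^{-1}\mathbf 1 .
$$

The $t$th diagonal entry of $(Z^\top Z)^{-1}$ is $\|Pz_t\|^{-2}$. Here $P$ projects onto the orthogonal complement of the other columns, so it is independent of $z_t$ and has rank at least $p/2$. For a standard normal vector $w$, the stable characteristic function gives, conditionally on $P$,

$$
\mathbb E\|Pz_t\|^{-2}=\frac12\int_0^\infty\mathbb Ee^{-s\|Pz_t\|^2/2}ds=\frac12\int_0^\infty\mathbb Ee^{-s^{\alpha/2}\|Pw\|_\alpha^\alpha}ds=C\,\mathbb E\|Pw\|_\alpha^{-2}.
$$

Hölder's inequality gives $\|y\|_2\le\|y\|_\alpha^u\|y\|_4^{1-u}$, where $1/2=u/\alpha+(1-u)/4$. For fixed $s>0$ and large $p$, we have $\mathbb E\|Pw\|_2^{-s}\le Cp^{-s/2}$ and $\mathbb E\|Pw\|_4^s\le Cp^{s/4}$. By Cauchy–Schwarz, $\mathbb E\|Pz_t\|^{-2}\le Cp^{-2/\alpha}$.

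The off-diagonal entries of $(Z^\top Z)^{-1}$ are therefore integrable, and they have mean zero by symmetry of the columns. The divergence is at most $CTp_{-k}\delta^2p^{1-2/\alpha}\log p$. Take $\delta^2=c\min(1,\rho)$ and apply Pinsker's inequality. ∎
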